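# L1-norm Ranking on Random Graphs: A Short Proof of Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Introduction

Ranking from pairwise comparisons asks for scores whose differences fit the observed data. When some comparisons are outliers, it is natural to fit by least absolute deviation (L1), a problem related to network flows and graph cuts [6, 7]. Bahreinian and Tron [2] showed by linear programming duality that whether the true score is an L1 minimizer depends only on the graph and on the positions and signs of the outliers.

Xiong, Cheng and Yao [9, Theorem 1] state an explicit bound on the failure probability of L1-norm ranking, for Erdős–Rényi graphs with independent uniform outliers. Their report contains no proof, and I know of no published one. Their exponent is the one Bernstein's inequality gives for a single oriented cut. Summing that estimate over cuts does not prove their theorem, because the $2n$ oriented single-vertex cuts already use up the stated bound.

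The closest complete arguments I know concern maximum likelihood over finite alphabets. For binary labels, Abbe, Bandeira, Bracher and Singer [1, Theorem 4.2] first show that every cut has enough edges. They then apply a Chernoff bound and sum separately over small and large vertex sets, obtaining an asymptotic condition. Chen, Suh and Goldsmith [3, Theorem 1] treat general alphabets, with a slack parameter and unspecified constants. Neither result gives the bound of [9].

This note proves that bound in the same model, with its exact constants and for every $n\ge2$. The exponent obtained is at least as large as the one in [9]. The union bound over cuts is classical [4, 1], and the simplification lies in how it is carried out:

- Lowering the most overestimated scores produces a bad cut, without duality.
- One monotone polynomial handles both orientations of a cut, without a concentration inequality or a prior estimate of cut sizes.
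- The Catalan recurrence sums over all cuts at once, without separating small and large sets.

## L1-norm Ranking vs. Cuts

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let comparisons $x_{ij}=-x_{ji}$ be given on the edges of a graph $(V,E)$. L1-norm ranking solves

$$(L1):\qquad \min_{\hat\theta\in\mathbb R^n}\ \sum_{\{i,j\}\in E}|\hat\theta_i-\hat\theta_j-x_{ij}|.\tag{1}$$

The minimum is attained, since (1) is a feasible linear program bounded below.

**Outlier Model.** Let $(V,E)=G(n,q)$, fix $\theta\in\mathbb R^n$, and put $x_{ij}=\theta_i-\theta_j+e_{ij}$ with $e_{ji}=-e_{ij}$. The errors $e_{ij}$, $i<j$, are independent of each other and of the graph, and

$$\Pr(e_{ij}=0)=p,\qquad \Pr(e_{ij}>0)=\Pr(e_{ij}<0)=\frac{1-p}{2}.$$

This includes the model of [9], where outliers are uniform on $(-L,L)$. *Exact recovery* means that every minimizer of (1) equals $\theta$ up to an additive constant. In particular, a tie with a wrong score counts as failure.

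**Bad Cuts.** A *cut* is an unordered partition $\{S,S^c\}$ of $V$ into two nonempty sets. Write its edges as $(i,j)$ with $i\in S$ and $j\in S^c$. The cut is *bad* if at least half of its edges have $e_{ij}>0$, or at least half have $e_{ij}<0$. This does not depend on which side is called $S$. A cut with no edges is bad.

## A Bound for Probabilistic Recovery

Throughout, set

$$s=\sqrt{1-p^2},\qquad \lambda=q(1-s)=\frac{qp^2}{1+s}.$$

**Theorem 1 [Upper Bound]** In the outlier model above, for all $n\ge2$ and $p,q\in[0,1]$,

$$\Pr(\text{exact recovery fails})\ \le\ 2n\exp\big(-(n-1)\lambda\big)\ \le\ 2n\exp\big(-c_{p,q}(n-1)qp^2\big),$$

where $c_{p,q}=1/[2+2p/3-4p^2q/3]$.

**Remark 1** The last expression is the bound of [9, Theorem 1]. Since $\lambda\ge qp^2/2$, the failure probability is also at most $2n\exp(-\frac12(n-1)qp^2)$. This proves [9, Remark 2] and extends it from $q=1$ to every $q$.

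**Remark 2** The rate $\lambda$ is known from the binary problem. It equals $q(\sqrt{1-a}-\sqrt a)^2$ with $a=(1-p)/2$, which governs exact recovery of binary labels when each observed parity is flipped with probability $a$ [5]. See also the Hellinger criterion in [3].

## Proof

**Lemma 1 [Failure Gives a Bad Cut]** If exact recovery fails, then some cut is bad.

*Proof.* Let $\hat\theta$ be a minimizer for which $u=\hat\theta-\theta$ is not constant, and let $S$ be the set where $u$ is largest. The residual on an edge is $u_i-u_j-e_{ij}$. Lower $\hat\theta$ on $S$ by a small $\varepsilon>0$. Only edges $(i,j)$ with $i\in S$ and $j\in S^c$ are affected, and on these $u_i-u_j>0$.

If $e_{ij}\le0$, the residual is positive, so its term in (1) falls by $\varepsilon$. If $e_{ij}>0$, its term rises by at most $\varepsilon$. The total cannot fall, so at least half of the edges of the cut have $e_{ij}>0$. ∎

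The Chernoff bound, applied to each sign separately, would give the next estimate with an extra factor 2. Counting the two signs together removes it.

**Lemma 2 [One Cut]** A fixed cut with sides of sizes $k$ and $n-k$ is bad with probability at most $(1-\lambda)^{k(n-k)}$.

*Proof.* Let $f_d$ be the probability that, among $d$ independent errors, at least half are positive or at least half are negative. It suffices to show $f_d\le s^d$. Indeed, the number $d$ of edges in the cut is binomial with parameters $k(n-k)$ and $q$, so

$$\mathbb E\,s^d=(1-q+qs)^{k(n-k)}=(1-\lambda)^{k(n-k)}.$$

We have $f_0=1$. For $h\ge1$ we have $f_{2h-1}\le f_{2h}$, because both events ask for at least $h$ outliers of one sign. Since $s\le1$, only the case $d=2h$ remains.

Put $a=(1-p)/2$, $b=1-a$ and $z=a/b\in[0,1]$. By inclusion–exclusion over the two signs,

$$f_{2h}=(ab)^h g(z),\qquad g(z)=2\sum_{i=0}^h\binom{2h}{h+i}z^i-\binom{2h}{h}z^h.$$

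For $0<z\le1$,

$$g'(z)\ \ge\ z^{h-1}\left[\sum_{i=0}^h 2i\binom{2h}{h+i}-h\binom{2h}{h}\right]=0.$$

The equality is de Moivre's mean deviation identity. It follows by telescoping

$$2i\binom{2h}{h+i}=(h+i)\binom{2h}{h+i}-(h+i+1)\binom{2h}{h+i+1}.$$

Hence $g(z)\le g(1)=4^h$, and $f_{2h}\le(4ab)^h=s^{2h}$. ∎

To sum over cuts, we use two standard identities for the Catalan numbers $C_m=\frac1{m+1}\binom{2m}{m}$ [8]:

$$\frac{C_m}{C_{m-1}}=\frac{2(2m-1)}{m+1}\quad(m\ge1),\qquad \sum_{k=1}^{n-1}C_{k-1}C_{n-k-1}=C_{n-1}\quad(n\ge2).\tag{2}$$

**Lemma 3 [All Cuts]** If $n\ge4$, $\rho\ge0$ and $(2n-5)\rho^{n-3}\le1$, then

$$\frac12\sum_{k=1}^{n-1}\binom nk\rho^{k(n-k)}\ \le\ (2n-3)\rho^{n-1}.$$

*Proof.* We may assume $\rho>0$. First,

$$\rho^{\,j}\le\frac{n-2-j}{n-2+j}\qquad(0\le j\le n-3).\tag{3}$$

This holds at $j=0$, and at $j=n-3$ by hypothesis. It holds in between because the logarithm of the left side is linear in $j$, while that of the right side is concave, with second derivative $(n-2+j)^{-2}-(n-2-j)^{-2}\le0$.

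Let $T_k=\binom nk\rho^{k(n-k)}$ and $B_k=C_{k-1}C_{n-k-1}$. For $1\le k\le(n-1)/2$, apply (3) with $j=n-2k-1$ and then (2):

$$\frac{T_{k+1}}{T_k}=\frac{n-k}{k+1}\,\rho^{n-2k-1}\ \le\ \frac{n-k}{k+1}\cdot\frac{2k-1}{2n-2k-3}=\frac{B_{k+1}}{B_k}.$$

Both sequences are symmetric under $k\mapsto n-k$, so $T_k/B_k\le T_1/B_1$ for all $1\le k\le n-1$. By (2),

$$\sum_{k=1}^{n-1}T_k\ \le\ T_1\,\frac{C_{n-1}}{C_{n-2}}=2(2n-3)\rho^{n-1}.\qquad∎$$

**Proof of Theorem 1.** Put $\rho=1-\lambda$, so that $0\le\rho\le\exp(-\lambda)$. Put $\delta=2n\exp(-(n-1)\lambda)$. For the first inequality we may assume $\delta\le1$. By Lemmas 1 and 2, counting each unordered cut once,

$$\Pr(\text{exact recovery fails})\le\frac12\sum_{k=1}^{n-1}\binom nk\rho^{k(n-k)}.\tag{4}$$

If $n\le4$, there are $2^{n-1}-1\le2n$ cuts, each contributing at most $\rho^{n-1}$. So (4) is at most $\delta$.

Let $n\ge5$. On $[0,1]$, the function $y\mapsto(1-y)^{n-3}\exp((n-1)y)$ is largest at $y=2/(n-1)$. Therefore

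$$\rho^{n-3}\exp\big((n-1)\lambda\big)\ \le\ \exp(2)\Big(\frac{n-3}{n-1}\Big)^{n-3}\ \le\ \frac{n-1}{n-3}\ \le\ \frac{2n}{2n-5}.$$

The middle step uses $\log\frac{n-1}{n-3}=\int_{n-3}^{n-1}\frac{dy}{y}\ge\frac2{n-2}$, which holds by convexity of $1/y$. The last step reduces to $n\ge5$. Thus $(2n-5)\rho^{n-3}\le\delta\le1$, and Lemma 3 bounds (4) by $(2n-3)\rho^{n-1}\le\delta$.

For the second inequality, since $\lambda=qp^2/(1+s)$, it suffices to show $1+s\le1/c_{p,q}$. Using $q\le1$ and $p^2+s^2=1$,

$$3\Big(\frac1{c_{p,q}}-1-s\Big)\ \ge\ 3(1-s)+2p-4p^2=\frac{p}{1+s}\Big[(1-p)(1+2s)+(p-s)^2\Big]\ \ge\ 0.\qquad∎$$
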